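# The Sample Complexity of Bounded Nonlinear Quantum State Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

SWAP-test estimators evaluate a polynomial function of quantum states at a cost set by its coefficients. This cost can be exponential in the degree, even for a function with values in $[-1,1]$. We show that a weak symmetry removes the dependence on the coefficients. Every bounded degree-$n$ polynomial of a fixed number of $q$-partite states that is invariant under local phases can be estimated to precision $\varepsilon$ from $O(n^{2q+4}+n^2/\varepsilon^2)$ copies, regardless of dimensions, ranks and spectra. The class contains all multivariate trace polynomials, also with a known observable inserted, and all polynomial entanglement invariants. We prove that the second term is optimal and that the first is optimal up to logarithmic factors. The exponent of $n$ is thus exactly $6$ for several states and an observable, and exactly $8$ for entanglement invariants of one bipartite state. For functions of a single spectrum we show that it is $4$. These results give a converse to the polynomial method: for every invariant property of quantum states, sample complexity and approximate degree are polynomially related.

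## I. Introduction

Many quantities of interest in quantum information are nonlinear in the state and independent of the basis. Examples include entropies, distances between states and entanglement measures. A standard way to estimate one is to approximate it by a polynomial and measure the polynomial on several copies. Approximation theory controls the degree and the range of this polynomial. The question is whether these also control the number of copies.

Individual trace monomials can be measured by controlled permutations [2–4]. Yao, Liu, Lin and Wang [1] combined such tests into the quantum state function (QSF) framework. It estimates $\sum_{j\le n}\alpha_j\operatorname{Tr}(\rho^j)$ from $O(\gamma^2n/\varepsilon^2)$ copies, where $\gamma=\sum_j|\alpha_j|$, and it extends to several states and to a known observable. Their aim was to obtain from copies the generality that quantum signal processing obtains from purified queries. As they note, the obstacle is that $\gamma$ can be exponential in $n$. For instance, if $T_\ell$ is the Chebyshev polynomial, then

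$$
f(\rho)=\operatorname{Tr}[\rho\,T_\ell(2\rho-I)] \tag{1}
$$

lies in $[-1,1]$ but has $\gamma=T_\ell(3)\ge\frac12(3+2\sqrt2)^\ell$.

Recent work avoids this loss for particular functions. Optimal estimators for the spectrum [5], the von Neumann entropy [6] and the trace distance [7] bound the variance of an entire approximating polynomial at once, and they match the lower bounds of [8] (see also [9]). Each analysis uses the explicit form of its polynomial. To our knowledge, no dimension-free bound polynomial in the degree was known for general bounded trace polynomials of several states, or for general entanglement invariants.

In this work we prove such a bound and determine its exponent. We assume only that the polynomial is bounded on states and invariant under diagonal local unitaries. Some symmetry is needed: without it, a bounded polynomial of degree $O(\log^2D)$ on $\mathbb C^D$ can require $\Omega(D)$ copies (Lemma S1).

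We then apply the bound to property testing. It shows that approximate degree characterizes sample complexity up to a fixed power, and that conjugate or transposed oracle access gives at most a polynomial advantage for invariant problems.

## II. Bounded State Functions

Let $\rho_1,\dots,\rho_m$ be unknown states on a finite-dimensional space $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_q$, where $q=1$ is allowed. Let $f(\rho_1,\dots,\rho_m)$ be a polynomial in their entries, of total degree at most $n$ and real on states. We call $f$

- *bounded* if $|f|\le1$ on all tuples of states on $\mathcal H$;
- *LU-invariant* if it is unchanged when all $\rho_i$ are conjugated by the same unitary $U_1\otimes\cdots\otimes U_q$;
- *phase-invariant* if this holds whenever each $U_r$ is diagonal in a fixed orthonormal basis of $\mathcal H_r$.

Phase invariance is the weaker condition. It holds for any polynomial in traces of words formed from the states, their marginals and one known observable per party. In particular, it holds for all the polynomials considered in [1]. Throughout, estimators and testers must succeed with probability at least $2/3$.

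**Theorem 1.** *For each $q$ there is a constant $C_q$ with the following property. Let $f$ be a bounded phase-invariant polynomial of degree at most $n$, and put $k=mn$. For every $N\ge C_qk^{2q+4}$, there is an unbiased estimator of $f$ that uses $N$ copies in total and has variance at most $14k^2/N$. Hence, for fixed $m$ and $q$, precision $\varepsilon$ is achieved with*

$$
O\!\left(n^{2q+4}+n^2/\varepsilon^2\right)
$$

*copies.*

The variance will be a sum of squared derivatives over the coordinates of a purification, and the number of terms grows with the dimension. Phase invariance forces a derivative to vanish when a row or column that it involves carries no weight. A Schwarz lemma turns this vanishing into a bound that can be summed.

**Proof.** *Step 1: the estimator.* Multiply the monomials of $f$ by powers of $\operatorname{Tr}\rho_i$ so that $f$ becomes homogeneous of degree $n$ in each argument. Its values on states do not change. For a matrix $X$ on $\mathbb C^m\otimes\mathcal H$ with diagonal blocks $X_1,\dots,X_m$, set $Q(X)=f(mX_1,\dots,mX_m)$. On positive semidefinite matrices $Q$ is real and phase-invariant, and the arithmetic–geometric mean inequality gives

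$$
|Q(X)|\le\prod_i(m\operatorname{Tr}X_i)^n\le(\operatorname{Tr}X)^k. \tag{2}
$$

Write $Q(X)=\operatorname{Tr}(OX^{\otimes k})$, where $O$ is Hermitian and invariant under permutations of the $k$ systems. It is block diagonal in each $\mathbb C^m$ register.

One input copy with a random label prepares $\omega=\frac1m\sum_i|i\rangle\langle i|\otimes\rho_i$. On $\omega^{\otimes N}$ we measure the quantum U-statistic [10]

$$
\widehat O=\binom Nk^{-1}\sum_{T\subseteq[N],\,|T|=k}O^{(T)}, \tag{3}
$$

where $O^{(T)}$ acts on the systems in $T$. Its mean is $Q(\omega)=f(\rho_1,\dots,\rho_m)$.

Let $O_j=\operatorname{Tr}_{j+1,\dots,k}[O(I^{\otimes j}\otimes\omega^{\otimes(k-j)})]$. The quantum Hoeffding decomposition ([10]; see [7, Lemma 4.1] for this form) gives, for every state $\omega$ and every such $O$,

$$
\operatorname{Var}\widehat O\le\sum_{j=1}^k\binom kj^2\binom Nj^{-1}\operatorname{Tr}(\omega^{\otimes j}O_j^2). \tag{4}
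$$

*Step 2: the variance in terms of derivatives.* Let $x=\bigoplus_ix_i$ and $y=\bigoplus_iy_i$ be block-diagonal complex matrices, with the Hilbert–Schmidt norm, and define

$$
F(x,y)=Q(xy^{\mathsf T}).
$$

Put $s=q+1$. We label the entry of block $i$ in row $(a_1,\dots,a_q)$ and column $b$ by the $s$-tuple $c=(a_1,\dots,a_q,(i,b))$. Write $c^r$ for its $r$-th component, and $\partial_c=\partial/\partial x_c$.

Let $\psi=\sqrt\omega$, so that $\|\psi\|=1$. The derivatives $\partial_{c_1}\cdots\partial_{c_j}F(\psi,\bar\psi)$ are the block-diagonal entries of $\frac{k!}{(k-j)!}(\psi^\dagger)^{\otimes j}O_j$, and the other entries of this matrix vanish. Therefore

$$
V_j:=\sum_{c_1,\dots,c_j}|\partial_{c_1}\cdots\partial_{c_j}F(\psi,\bar\psi)|^2=\Big(\frac{k!}{(k-j)!}\Big)^2\operatorname{Tr}(\omega^{\otimes j}O_j^2).
$$

For $N\ge2k$, Eq. (4) gives

$$
\operatorname{Var}\widehat O\le\sum_{j=1}^k\Big(\frac2N\Big)^j\frac{V_j}{j!}. \tag{5}
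$$

*Step 3: individual derivatives.* By Eq. (2), $x\mapsto F(x,\bar x)$ is a real homogeneous polynomial of degree $2k$, bounded by $1$ on the unit sphere. Banach's theorem [11] states that a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. The symmetric $2k$-linear form $\mathcal A$ of this polynomial therefore has norm at most $1$.

Extend $\mathcal A$ complex-multilinearly from pairs $(x,\bar x)$ to all pairs $(x,y)$. Its diagonal is then $F$. We have

$$
(u,0)=\tfrac12(u,\bar u)+\tfrac i2(-iu,\overline{-iu}),\qquad (0,v)=\tfrac12(\bar v,v)+\tfrac i2(i\bar v,\overline{i\bar v}).
$$

So an argument $(u,0)$ or $(0,v)$ contributes a factor at most $\|u\|$ or $\|v\|$ to the bound on $\mathcal A$. It follows that, for unit vectors $u_1,\dots,u_j$,

$$
\big|D_x^jF(\psi,\bar\psi+v)[u_1,\dots,u_j]\big|\le(2k)^j(1+\|v\|)^{2k}. \tag{6}
$$

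In particular, $V_1\le4k^2$.

*Step 4: summation over coordinates.* Call the set $\{c:c^r=a\}$ the *slice* $(r,a)$. Multiplying the $x$-variables of one slice by $e^{i\theta}$ and its $y$-variables by $e^{-i\theta}$ leaves $F$ unchanged. For $r=s$, the product $xy^{\mathsf T}$ itself is unchanged. For $r\le q$, phase invariance gives the claim when $y=\bar x$, and hence identically. Thus

$$
\text{each monomial of }F\text{ has equally many }x\text{- and }y\text{-factors in every slice.} \tag{7}
$$

Fix $1\le j<k$ and $c_1,\dots,c_j$, and consider the vector-valued polynomial

$$
G(y)=\nabla_x\,\partial_{c_1}\cdots\partial_{c_j}F(\psi,y).
$$

Let $\nu_{r,a}$ be the number of $l$ with $c_l^r=a$. By (7), each monomial of $G$ has at least $\nu_{r,a}$ factors from slice $(r,a)$.

Put $\delta=1/(2sk)$. Starting from $\phi_0=\bar\psi$, define $\phi_1,\dots,\phi_s$ successively as follows. Let $p_r(a)$ be the squared norm of $\phi_{r-1}$ on slice $(r,a)$. Call this slice *active* if $\nu_{r,a}>0$ and $0<p_r(a)<\delta^2$. Obtain $\phi_r$ from $\phi_{r-1}$ by multiplying each active slice $(r,a)$ by

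$$
t_{r,a}=\delta/\sqrt{p_r(a)}>1.
$$

At most $j$ slices are active at each stage, so

$$
\sum_ap_r(a)=\|\phi_{r-1}\|^2\le1+sj\delta^2\le2. \tag{8}
$$

The function $p_r$ depends on $c_1,\dots,c_j$ only through their first $r-1$ components.

Now replace each multiplier $t_{r,a}$ by a complex variable $z_{r,a}$, and call the resulting matrix $y(z)$. Thus $y(\mathbf 1)=\bar\psi$. On the torus $|z_{r,a}|=t_{r,a}$, the entries after stage $r$ have the same moduli as those of $\phi_r$. Each stage therefore moves the matrix by at most $2\delta\sqrt j$, and

$$
\|y(z)-\bar\psi\|\le2s\delta\sqrt j=\sqrt j/k.
$$

By Eq. (6), $\|G(y(z))\|\le(2k)^{j+1}e^{2j}$ on this torus.

The polynomial $G(y(z))$ is divisible by $\prod_{\rm active}z_{r,a}^{\nu_{r,a}}$. Apply the maximum principle on the polydisc to the quotient, and evaluate at $z=\mathbf 1$. This gives

$$
\|G(\bar\psi)\|^2\le(2k)^{2j+2}e^{4j}\prod_{r=1}^s\prod_{l=1}^j\frac{p_r(c_l^r)}{\delta^2}. \tag{9}
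$$

Inactive slices with $p_r(c_l^r)\ge\delta^2$ only enlarge the right side. If some $p_r(c_l^r)=0$, then $\bar\psi$ vanishes on that slice, so $G(\bar\psi)=0$ and (9) still holds.

Sum (9) over $c_1,\dots,c_j$: first over their $s$-th components, then over their $(s-1)$-th components, and so on. By (8), each stage contributes at most $(2/\delta^2)^j$. Hence

$$
V_{j+1}\le4k^2\Lambda^j,\qquad\Lambda=4e^4(8s^2)^sk^{2s+2}.
$$

For $N\ge2\Lambda$, Eq. (5) now gives

$$
\operatorname{Var}\widehat O\le\frac{8k^2}N\sum_{j\ge0}\frac1{(j+1)!}\le\frac{14k^2}N.
$$

Since $2s+2=2q+4$, Chebyshev's inequality completes the proof. ∎

Averaging independent batches preserves the variance bound. The number of copies measured jointly can therefore be chosen independently of $\varepsilon$, as in Algorithm 1.

> **Algorithm 1: Estimating a bounded state function**
>
> **Input:** a bounded phase-invariant polynomial $f$, a precision $\varepsilon$, and copies of $\rho_1,\dots,\rho_m$.
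>
> **Output:** an estimate of $f(\rho_1,\dots,\rho_m)$.
>
> 1. Set $k=mn$ and $N=\lceil C_qk^{2q+4}\rceil$.
> 2. Prepare $\omega^{\otimes N}$ and measure the observable $\widehat O$ of Eq. (3).
> 3. Return the mean of $\lceil42k^2/(N\varepsilon^2)\rceil$ independent runs of step 2.

The proof loses a factor $n^2$ for differentiation, a factor $n^2$ for each party, and another for the purifying system. All of these losses are necessary.

**Theorem 2.** *Fix $q$, and let $n$ be sufficiently large.*

1. *For $\varepsilon\le1/3$, some bounded function $\sum_{j\le n}\alpha_j\operatorname{Tr}(\rho^j)$ requires $\Omega(n^2/\varepsilon^2)$ copies.*
2. *There is a bounded polynomial $f$ of degree at most $n$ for which deciding whether $|f|\le1/10$ or $f\ge9/10$ requires*
$$
\Omega\big((n/\log^3n)^{2q+4}\big)
$$
*copies. For $q=1$, it is a polynomial in traces of words in five states and one known projector. For $q\ge2$, it is an LU-invariant polynomial of one state.*

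These bounds hold for arbitrary collective measurements and for biased estimators. Part 1 is proved in Appendix A, and part 2 in Appendices B and C.

For part 2, we hide a vector of dimension about $n^{2q+2}$ in a component of weight about $n^{-2}$. The rest of the input supplies reference frames. A polynomial can amplify the hidden component and each frame separately, so the degrees add. An experiment must pay for the product of the dimension and the inverse weight.

Functions of one spectrum have more symmetry, and their exponent is smaller. The following is also proved in Appendix A.

**Proposition 3.** *Let $m=q=1$. Every bounded unitarily invariant polynomial of degree at most $n$ can be estimated from $O(n^4/\varepsilon+n^2/\varepsilon^2)$ copies. For a small constant $\varepsilon$, some bounded function $\sum_{j\le n}\alpha_j\operatorname{Tr}(\rho^j)$ requires $\Omega(n^4/\log^4n)$ copies.*

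## III. Comparison with existing methods

The estimator (3) is not new. Quantum U-statistics were introduced by Guţă and Butucea [10], and randomly labelled copies are used in [7]. Dasgupta, Warsi and Chatterjee [12] showed that U-statistics attain the Cramér–Rao bound for a fixed polynomial as $N\to\infty$. The analyses in [5–7] control the higher-order terms of (4) through derivatives of specific polynomials. Our contribution to the upper bound is Step 4, which controls these terms using only boundedness and symmetry.

Two other general tools address related questions. Random dimension reduction [13] replaces the dimension by the rank, whereas Theorem 1 needs no rank assumption. Sample-to-query lifting [14, 15] simulates $t$ purified queries with $O(t^2)$ copies, but it starts from a quantum algorithm. A bounded polynomial need not come with an algorithm whose query count is comparable to its degree. Indeed, by lifting, the LU-invariant polynomials of Theorem 2 require $\widetilde\Omega(n^{q+2})$ ordinary purified queries.

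| Method | Degree-$n$ functions | Copies sufficient | Copies necessary |
|---|---|---|---|
| QSF [1] | Linear combinations of traces | $O(\gamma^2n/\varepsilon^2)$, where $\gamma$ can be $2^{\Omega(n)}$ | |
| Proposition 3 | Bounded, one spectrum | $O(n^4/\varepsilon+n^2/\varepsilon^2)$ | $\widetilde\Omega(n^4)+\Omega(n^2/\varepsilon^2)$ |
| Theorems 1, 2 | Bounded, $m\ge5$ states and one observable | $O(n^6+n^2/\varepsilon^2)$ | $\widetilde\Omega(n^6)+\Omega(n^2/\varepsilon^2)$ |
| Theorems 1, 2 | Bounded, LU-invariant, $q\ge2$ | $O(n^{2q+4}+n^2/\varepsilon^2)$ | $\widetilde\Omega(n^{2q+4})+\Omega(n^2/\varepsilon^2)$ |

**Table I.** Worst-case sample complexity for fixed $m$ and $q$ and sufficiently small $\varepsilon$. A tilde hides powers of $\log n$.

QSF remains preferable when $\gamma$ is small, and it has explicit circuits. Our bounds count copies only. For particular functions such as entropy and trace distance, the specialized estimators of [6, 7] are already optimal.

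## IV. Applications

### A. A converse to the polynomial method

A *property* is a pair of disjoint nonempty sets of input tuples, called yes and no. Its sample complexity $S$ is the least total number of copies needed to tell them apart. Its approximate degree $\widetilde{\deg}$ is the least degree of a polynomial that lies in $[0,1]$ on all inputs, is at least $2/3$ on yes inputs, and is at most $1/3$ on no inputs.

For total Boolean functions, query complexity and approximate degree are polynomially related [16, 17]. The following analogue for quantum states allows arbitrary invariant promises.

**Corollary 4.** *For fixed $m$ and $q$, every phase-invariant property satisfies*

$$
\widetilde{\deg}\le S\le O\big(\widetilde{\deg}^{\,2q+4}\big).
$$

*The exponent cannot be lowered when $q\ge2$, or when $q=1$ and $m\ge5$. For properties of one spectrum it can be replaced by $4$.*

**Proof.** The acceptance probability of an $S$-copy test is a polynomial of degree at most $S$. Conversely, average an approximating polynomial over the symmetry group. Then estimate it to precision $1/7$, using Theorem 1 or Proposition 3. The property in Theorem 2 is approximated by $f^2$, which proves that the exponent is optimal. ∎

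### B. Conjugate and transposed access

Access to complex conjugates can give exponential advantages [15, 18], and the usual lifting theorem does not cover it. Phase invariance rules out such advantages.

**Corollary 5.** *Suppose an algorithm decides a phase-invariant property of $\rho$ for every unitary $U$ on $\mathcal H\otimes\mathcal H$ whose first column purifies $\rho$. If it makes $n$ possibly controlled queries to $U,U^\dagger,\bar U,U^{\mathsf T}$, then $O(n^{2q+4})$ copies of $\rho$ suffice to decide the property.*

**Proof.** We use the first fundamental theorem for the unitary group. It states that a polynomial in $X,\bar X$ that is invariant under right multiplication of $X$ by unitaries is a polynomial of half the degree in $XX^\dagger$.

Write $U=[\psi,X]$, where $\psi$ is the first column. The acceptance probability has degree at most $2n$ in $U,\bar U$. Average it over right multiplications of $X$, and substitute $XX^\dagger=I-|\psi\rangle\langle\psi|$. The result has degree at most $2n$ in $\psi,\bar\psi$.

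Averaging next over unitaries on the purifying system gives a polynomial of degree at most $n$ in $\rho$. Its value is an average of acceptance probabilities over valid oracles for $\rho$, so Corollary 4 applies. ∎

### C. Functions of the partial transpose

Theorem 1 also gives estimators directly from scalar approximation. Let $\rho^\Gamma$ be the partial transpose of a bipartite state.

**Corollary 6.** *For every $1$-Lipschitz $h:[-1,1]\to[-1,1]$, the quantity $\operatorname{Tr}[(\rho^\Gamma)^2h(\rho^\Gamma)]$ can be estimated to precision $\varepsilon$ from $O(\varepsilon^{-8})$ copies, for all local dimensions.*

**Proof.** Jackson's theorem gives a polynomial of degree $O(1/\varepsilon)$ within $\varepsilon/2$ of $h$. Since $\operatorname{Tr}[(\rho^\Gamma)^2]\le1$, substituting it for $h$ changes the target by at most $\varepsilon/2$. The result is an LU-invariant polynomial bounded by $2$. Apply Theorem 1 with $q=2$. ∎

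## V. Conclusions

For invariant polynomial functions of quantum states, the degree and the range alone bound the sample complexity. The coefficient norm, the dimension and the spectrum are not needed. The worst-case cost is $n^{2q+4}+n^2/\varepsilon^2$, up to logarithmic factors in the first term.

Several questions remain open. For several one-party states with no observable, our results place the exponent between $4$ and $6$ without determining it. We have not optimized the dependence on $m$ or the logarithmic factors. We also do not give an efficient circuit for Eq. (3), and it would be useful to know which succinctly described polynomials admit one.

## Appendix A: Spectral functions

**Proof of Theorem 2, part 1.** Take Eq. (1), with $\ell$ the largest even integer below $n$. On $\rho_\theta=\operatorname{diag}(\cos^2\frac\theta2,\sin^2\frac\theta2)$, its value is $\cos\ell\theta$. It takes the values $0$ and $3\varepsilon$ at two angles with $|\theta-\theta'|=O(\varepsilon/n)$. The corresponding states have purifications with overlap $\cos\frac{\theta-\theta'}2$. Distinguishing them therefore takes $\Omega(n^2/\varepsilon^2)$ copies. ∎

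**Proof of Proposition 3.** The estimator (3) does not depend on a basis, so we may analyze it in an eigenbasis of $\rho$. Then $\psi$ is diagonal. By (7), the derivative

$$
\partial_{(a_1,b_1)}\cdots\partial_{(a_j,b_j)}F(\psi,\bar\psi)
$$

vanishes unless $(a_l)$ is a rearrangement of $(b_l)$. Indeed, all remaining factors of a contributing monomial are diagonal entries, so they contribute equally to row $a$ and column $a$ for every $a$.

Apply Step 4 to this scalar derivative, enlarging only column slices and taking $\delta=1/(2n)$. Its squared modulus is at most $(2n)^{2j}e^{4j}\prod_l(\rho_{b_lb_l}/\delta^2)$. Summing gives $V_j\le j!\,(16e^4n^4)^j$. Together with $V_1\le4n^2$ and Eq. (5), this yields

$$
\operatorname{Var}\widehat O\le\frac{8n^2}N+\sum_{j\ge2}\Big(\frac{32e^4n^4}N\Big)^j,
$$

which proves the upper bound.

For the lower bound we use the following result of Wang [8, Theorem 5.14]. For a sufficiently small constant $\varepsilon_0$, estimating $\frac12\|\rho-I/d\|_1$ within $\varepsilon_0$ on $\mathbb C^d$ requires $\Omega(d^2/\log^4d)$ copies.

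This distance equals $\operatorname{Tr}[\rho\,h(\rho)]$, where $h(x)=\max\{0,1-1/(dx)\}$ and $h(0)=0$. The even function $u\mapsto h(u^2)$ is $2\sqrt d$-Lipschitz on $[-1,1]$. Jackson's theorem therefore gives a polynomial $p$ of degree below $n$ with $|p-h|=O(\sqrt d/n)$ on $[0,1]$.

Take $d=\lfloor cn^2\rfloor$, with $c$ small enough that this error is at most $\varepsilon_0/2$. Then $f=\frac12\operatorname{Tr}[\rho\,p(\rho)]$ is bounded, and estimating it within $\varepsilon_0/4$ requires $\Omega(n^4/\log^4n)$ copies. ∎

## Appendix B: A hard polynomial without symmetry

We use the polynomials of amplitude amplification [19]. For $0<\tau\le1$, let $\ell$ be the least positive odd integer with $\sin\frac\pi{2\ell}\le\sqrt\tau$. Define $g_\tau$ and $h_\tau$ by

$$
u\,g_\tau(u^2)=\sin\!\Big(\ell\arcsin\frac{u\sin(\pi/2\ell)}{\sqrt\tau}\Big),\qquad h_\tau(x)=x\,g_\tau(x)^2.
$$

Both are real polynomials of degree $O(\tau^{-1/2})$, and

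$$
0\le h_\tau\le1\text{ on }[0,1],\qquad g_\tau(\tau)=\tau^{-1/2},\qquad h_\tau(0)=0,\qquad h_\tau(\tau)=1. \tag{S1}
$$

The next lemma adapts the second-moment method for spiked tensors [20] to an observer who also holds quantum copies of the spike.

**Lemma S1.** *For every sufficiently large $D$, there is a polynomial $R$ of degree $O(\log^2D)$ on $D\times D$ matrices with two properties.*

1. *$R(X)\in[-1,1]$ whenever $X\ge0$ and $\operatorname{Tr}X\le1$.*
2. *No measurement on $\lfloor D/10\rfloor$ copies of an unknown pure state $Y$ decides whether $|R(Y)|\le1/20$ or $R(Y)\ge19/20$ with worst-case success probability at least $3/5$.*

**Proof.** Put $t=\lceil2\log_2D\rceil$, $\lambda=\sqrt D/2$ and $M=\lfloor D/10\rfloor$. Let $Y$ be a Haar-random pure state. Independently, let $G$ be a standard Gaussian in the real Hilbert space of Hermitian operators on $(\mathbb C^D)^{\otimes t}$. Consider the hypotheses

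$$
\mathsf H_0:A=G,\qquad\mathsf H_1:A=G+\lambda Y^{\otimes t}.
$$

Let $\|A\|_\vee$ be the supremum of $|\langle v_1\cdots v_t|A|v_{t+1}\cdots v_{2t}\rangle|$ over unit vectors. It is at most twice the maximum over vectors from a $1/(4t)$-net, which can be chosen with at most $(1+8t)^{2D}$ elements. A Gaussian union bound gives $\|G\|_\vee=O(\sqrt{Dt\log t})$ with probability $1-o(1)$. Under either hypothesis, therefore, $\|A\|_\vee\le t\sqrt D$ with probability $1-o(1)$. Call such an $A$ *good*.

Define

$$
R_A(X)=u\,g_{1/(4t^2)}(u^2),\qquad u=\frac{\operatorname{Tr}(AX^{\otimes t})}{t\sqrt D}.
$$

Its degree is $O(t^2)$. For good $A$, the spectral decomposition of $X$ gives $|u|\le1$, so property 1 follows from (S1).

At $X=Y$, the variable $u$ is Gaussian with standard deviation $1/(t\sqrt D)$. Its mean is $0$ under $\mathsf H_0$ and $1/(2t)$ under $\mathsf H_1$. By Markov's polynomial inequality, the outer polynomial is $O(t^2)$-Lipschitz on $[-1,1]$. Hence $R_A(Y)$ tends in probability to $0$ under $\mathsf H_0$, and to $1$ under $\mathsf H_1$.

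If property 2 failed for every good $A$, then $A$ and $Y^{\otimes M}$ would distinguish the hypotheses with advantage $1/5-o(1)$. We show that the advantage is $o(1)$.

Let $\Delta$ be the dimension of the symmetric subspace of $M$ copies. Under $\mathsf H_0$, the quantum state is the maximally mixed state $\zeta_0$ on this subspace. Under $\mathsf H_1$, its density with respect to the Gaussian law of $A$ is

$$
\zeta_A=\mathbb E_Y\big[e^{\lambda\operatorname{Tr}(AY^{\otimes t})-\lambda^2/2}\,Y^{\otimes M}\big].
$$

Let $z=\operatorname{Tr}(YY')$ for an independent copy $Y'$ of $Y$. Cauchy–Schwarz and Gaussian integration give

$$
\big(\mathbb E_A\|\zeta_A-\zeta_0\|_1\big)^2\le\Delta\,\mathbb E_A\operatorname{Tr}\zeta_A^2-1=\Delta\,\mathbb E\big[z^Me^{\lambda^2z^t}\big]-1. \tag{S2}
$$

Here $z\sim\mathrm{Beta}(1,D-1)$ and $\Delta\,\mathbb Ez^M=1$. The right side thus equals $\mathbb Ee^{\lambda^2w^t}-1$, with $w\sim\mathrm{Beta}(M+1,D-1)$. For large $D$, Hoeffding's inequality gives

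$$
\Pr[w>1/2]=\Pr[\mathrm{Bin}(M+D-1,1/2)\le M]\le e^{-D/3}.
$$

So (S2) is at most $e^{1/(4D)}-1+e^{D/4-D/3}=o(1)$. Some good $A$ therefore has both properties. ∎

## Appendix C: Making the hard polynomial invariant

This appendix proves Theorem 2, part 2. Implied constants may depend on $q$. An *effect* is an operator between $0$ and $I$. Put

$$
d=2^L,\qquad D=d^{q+1},\qquad\mu=1/d,\qquad\mathcal L=\mathbb C^2\otimes(\mathbb C^2)^{\otimes L}.
$$

Each local space will contain a copy of $\mathcal L$. Index a unit vector $y\in\mathbb C^D$ by $L$-bit strings $a=(a_1,\dots,a_q)$ and $b$, and put $Y=|y\rangle\langle y|$. Define

$$
\hat y=\sum_{a,b}y_{ab}\,|1,a_1\rangle\cdots|1,a_q\rangle\langle b|,\qquad J=\sum_b|0,b\rangle|\varphi_0\rangle^{\otimes(q-1)}\langle b|.
$$

For $q\ge2$, $\varphi_0$ is a unit vector orthogonal to $\mathcal L$. The ranges of $\hat y$ and $J$ have orthogonal local supports on every party.

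### 1. Reference frames

Fix four projectors on $L$ qubits as follows.

- $\Pi_1$ projects the first qubit onto $|0\rangle$.
- $2\Pi_2-I$ flips the first qubit.
- $2\Pi_3-I$ and $2\Pi_4-I$ are involutive permutations of the qubits whose product is the shift $|u_1\cdots u_L\rangle\mapsto|u_2\cdots u_Lu_1\rangle$.

The last choice is possible because a cycle is a product of two involutions. Each projector has rank at least $d/2$. Let $\sigma_i=\tau_i\,I_2\otimes\Pi_i$ be the corresponding normalized state on $\mathcal L$, so that $1/(2d)\le\tau_i\le1/d$.

For any four effects $Z_1,\dots,Z_4$ on a space, define

$$
K_0=(2Z_3-I)(2Z_4-I)Z_1,\qquad K_1=(2Z_3-I)(2Z_4-I)(2Z_2-I)(I-Z_1).
$$

For an $L$-bit string $u$, put $K_u=K_{u_L}\cdots K_{u_1}$. Since $K_0^\dagger K_0+K_1^\dagger K_1\le Z_1^2+(I-Z_1)^2\le I$, we have

$$
\sum_uK_u^\dagger K_u\le I. \tag{S3}
$$

If $Z_i=I_2\otimes\Pi_i$, extended by zero outside $\mathcal L$, then each factor reads the first of the $L$ qubits, resets it and shifts. In that case $K_u$ acts on $\mathcal L$ as $I_2\otimes|0^L\rangle\langle u|$. This use of untrusted operators to define coordinates is modelled on the swap isometry of self-testing [21].

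### 2. A polynomial decoder

The decoder has a parameter $\alpha=\Theta(1/d)$. Its inputs are a state $\rho$, an effect $E$, a contraction $B$, and four effects $Z_{r1},\dots,Z_{r4}$ on each party $r$. Let $K^{(r)}_u$ be the operators built from the latter. Define

$$
\begin{aligned}
S&=g_\mu\big(\operatorname{Tr}(B\rho B^\dagger)\big)\,B\rho E\,g_\alpha(E\rho E),\\
S_{ab}&=\big(K^{(1)}_{a_1}\otimes\cdots\otimes K^{(q)}_{a_q}\big)\,S\,\big(K^{(1)}_b\otimes I\big)^\dagger,\\
W_{ab,a'b'}&=\operatorname{Tr}(S_{ab}S_{a'b'}^\dagger).
\end{aligned}
$$

**Lemma S2.** *The matrix $W$ is positive semidefinite and has trace at most $1$. It is unchanged when all inputs are conjugated by the same local unitary. Moreover, $W=Y$ whenever*

$$
Z_{ri}=I_2\otimes\Pi_i,\quad E\rho E=\alpha JJ^\dagger,\quad B\rho E=\sqrt{\alpha\mu}\,\hat yJ^\dagger,\quad\operatorname{Tr}(B\rho B^\dagger)=\mu. \tag{S4}
$$

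**Proof.** Put $X=B\sqrt\rho$ and $X'=E\sqrt\rho$. Then

$$
S=\big[g_\mu(\|X\|_2^2)\,X\big]\big[X'^\dagger g_\alpha(X'X'^\dagger)\big].
$$

By (S1), the first bracket has Hilbert–Schmidt norm at most $1$, and the second has operator norm at most $1$. The matrix $W$ is a Gram matrix, and (S3) gives $\operatorname{Tr}W\le\|S\|_2^2\le1$. Invariance is immediate from the formulas.

Under (S4), we have $S=\hat yJ^\dagger$. Each $S_{ab}$ is then $y_{ab}$ times one fixed rank-one operator of norm $1$, so $W=Y$. ∎

In both constructions below we take $f=R(W)$, with $R$ from Lemma S1. This polynomial is bounded by Lemma S2. The operators $E$ and $B$ will have constant degree in the input states, and each $Z_{ri}$ will have degree $O(\sqrt d)$. Thus $W$ has degree $O(L\sqrt d)$, and

$$
\deg f=O(\sqrt d\log^3d). \tag{S5}
$$

### 3. One party

Take $\mathcal H=\mathcal L$ and five input states $\rho,\rho'_1,\dots,\rho'_4$. Let the known projector be $E=|0\rangle\langle0|\otimes I$. Set

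$$
B=I-E,\qquad Z_{1i}=h_{\tau_i}(\rho_i'),\qquad\alpha=(1-\mu)/d.
$$

Then $f$ is a polynomial in traces of words in the five states and $E$.

The hard inputs are $\rho_i'=\sigma_i$ and $\rho_y=\xi\xi^\dagger$, where $\xi=\sqrt\alpha\,J+\sqrt\mu\,\hat y$. They satisfy (S4), so $f=R(Y)$ on them.

### 4. Two or more parties

Here the frames and the projector are stored inside the single input state. Let $\mathcal J=\{0\}\cup([q]\times[4])$. Each local space is the direct sum of $\mathcal L$ and the span of orthonormal *flags* $\varphi_j$, $j\in\mathcal J$. Fix distinct positive weights $w_j$ that sum to $1$ and depend only on $q$.

Let $\eta_{ri}$ be the product state with $\sigma_i$ on party $r$ and the flag $\varphi_{ri}$ on every other party. With $\alpha=(1-\mu)w_0/d$, the hard inputs are

$$
\rho_y=\xi\xi^\dagger+(1-\mu)\sum_{r,i}w_{ri}\eta_{ri},\qquad\xi=\sqrt\alpha\,J+\sqrt\mu\,\hat y.
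$$

The cross term $\hat yJ^\dagger$ vanishes when any party is traced out. Each one-party marginal therefore has eigenvalue $(1-\mu)w_j$ on every flag $\varphi_j$ that occurs at that party. Its remaining part has operator norm at most $2/d$.

We identify the flags by these eigenvalues. Put

$$
u_j(x)=c\,x^3\prod_{j'\ne j}(x-w_{j'})^2,\qquad e_j=h_{u_j(w_j)}\circ u_j,
$$

with $c>0$ small enough that $0\le u_j\le1$ on $[0,2]$. The polynomial $e_j$ does not depend on $d$, and it maps $[0,2]$ into $[0,1]$. It satisfies $e_j(w_{j'})=\delta_{jj'}$ and $e_j(x)=O(x^3)$ near zero.

For each $j$, fix a party $r(j)$ at which $\varphi_j$ occurs. For an arbitrary state $\rho$ with one-party marginals $\rho^{(r)}$, define

$$
E_j=e_j\big(\rho^{(r(j))}/(1-\mu)\big),
$$

acting as the identity on the other parties. Supply the decoder with

$$
E=E_0,\qquad B=\prod_j(I-E_j),\qquad Z_{ri}=h_{(1-\mu)w_{ri}\tau_i}\big((E_{ri}\rho E_{ri})^{(r)}\big), \tag{S6}
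$$

where the product is taken in a fixed order. The resulting $f$ is bounded and LU-invariant.

At $\rho=\rho_y$, each $E_j$ is within $O(d^{-3})$ in operator norm of the projector onto its flag at party $r(j)$. If these exact projectors are used in (S6), then (S4) holds.

To bound the error, fix $\rho_y$ and regard $R(W)$ as a polynomial $\Phi$ of the tuple $\mathbf E=(E_j)$. It has degree at most $d$ for large $d$, and it is bounded by $1$ on the convex set of all tuples of effects. Markov's polynomial inequality along a segment gives

$$
|D\Phi(\mathbf E)[\mathbf E'-\mathbf E]|\le2d^2
$$

for any two points of this set. Subtracting the cases $E'_j=(I\pm H_j)/2$, for Hermitian contractions $H_j$, gives $|D\Phi(\mathbf E)[\mathbf H]|\le4d^2$. Therefore

$$
f(\rho_y)=R(Y)+O(1/d). \tag{S7}
$$

### 5. Counting copies

In both constructions, $\rho_y$ has a purification

$$
\sqrt{1-\mu}\,|\chi\rangle+\sqrt\mu\,V|y\rangle.
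$$

The unit vector $\chi$ and the isometry $V$ do not depend on $y$, and $V^\dagger\chi=0$. Any other input states are fixed and can be prepared for free.

Suppose that $N\le dD/200$ copies decide the promise of Theorem 2. Run this test on $\rho_{e^{i\theta}y}$, with $\theta$ uniformly random. The phase does not change $Y$. By (S7), for large $d$ the test decides the promise of Lemma S1 with probability at least $2/3$.

After averaging over $\theta$, the $N$ purified copies form a mixture, with $j\sim\mathrm{Bin}(N,\mu)$, of the states

$$
\binom Nj^{-1/2}\sum_{|T|=j}(V|y\rangle)^{\otimes T}\otimes|\chi\rangle^{\otimes([N]\setminus T)}.
$$

The $j$-th state is obtained from $|y\rangle^{\otimes j}$ by a fixed isometry. Since $\mathbb Ej\le D/200$, we have $j\le D/10$ with probability at least $19/20$. Thus $\lfloor D/10\rfloor$ copies of $Y$ give success probability at least $2/3-1/20>3/5$. This contradicts Lemma S1.

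Hence $N>dD/200=d^{q+2}/200$. By (S5), for a given large $n$ we can choose a power of two $d=\Theta(n^2/\log^6n)$ with $\deg f\le n$. This gives $N=\Omega\big((n/\log^3n)^{2q+4}\big)$ and proves Theorem 2. ∎
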